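# A short proof of the fast rate of the relaxed Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed Lasso refits the variables selected by the Lasso under a reduced penalty. Meinshausen (2007) showed that its loss, under the best choice of penalty parameters, is of order $n^{-1}$ even if the number of predictors grows almost exponentially with the sample size $n$. His proof rests on the theory of exact variable selection. It is shown here that this theory is not needed. If the selection penalty is held constant, the selected model lies between the true model and a non-random set of bounded size, and the rate follows from least squares in bounded dimension. The proof takes about a page and needs only bounded eigenvalues in place of diagonal dominance. A short proof of the slow rate of the ordinary Lasso is also given.

*Keywords:* High dimensionality; Lasso; Relaxed Lasso; Least-squares refitting; Rate of convergence

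## 1. Introduction

When the number $p$ of predictors far exceeds the number $n$ of observations, the Lasso of Tibshirani (1996) needs a large penalty to screen out noise variables. This penalty biases the coefficients that remain. Meinshausen (2007) therefore proposed a second fit on the selected variables with a smaller penalty. His main result (Theorem 6 there) is that this relaxed Lasso can attain a loss of order $n^{-1}$. A companion result (Theorem 5 there) is that the ordinary Lasso cannot.

The original proof of the fast rate needs a penalty at which the Lasso selects exactly the true variables, and refers for this to the proofs in Meinshausen and Bühlmann (2006). The theorems of that paper are stated for polynomial growth of $p$, and the step from diagonal dominance to their stability condition is mentioned there without proof. The standard way to a complete argument is to derive the irrepresentable condition (Zhao and Yu, 2006) and then construct a primal–dual witness (Wainwright, 2009). One solves the Lasso on the true variables, controls the error of this solution, verifies strict dual feasibility for all noise variables, and deduces uniqueness. The bounds of Belloni and Chernozhukov (2013) for least-squares refitting allow wrongly selected variables, but charge a term of order $n^{-1}\log p$ for each.

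The proof given here uses none of these steps. Since refitting removes the bias, the selection penalty need not tend to zero. At a constant penalty the Lasso is bounded in $\ell_1$-norm, and is therefore close to its population version. In the population, only boundedly many variables have an appreciable covariance with the residual. The Lasso thus chooses from a bounded, non-random list of models, and this choice does not affect the rate.

Several ingredients are known. Convergence to the population Lasso at a constant penalty appears for fixed $p$ in Knight and Fu (2000), and Bach (2009) studies the resulting sign patterns away from the breakpoints of the path. Controlling $\ell_1$-bounded predictors through the largest error in an empirical covariance goes back to Greenshtein and Ritov (2004). In high dimensions, the Lasso is compared with its noiseless version by van de Geer (2018) and by Javanmard and Montanari (2013). The latter work is closest in approach: it identifies the selected model with a non-random superset of the true one, under a generalised irrepresentability condition. The simplification made here is to enclose the selected model without identifying it, which requires no such condition.

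## 2. Relaxed Lasso

Let $\mathbf X$ be the $n\times p$ design matrix and $\mathbf Y$ the vector of responses. For $\lambda\ge0$, let $\hat\beta^\lambda$ be any minimiser of

$$n^{-1}\|\mathbf Y-\mathbf Xb\|_2^2+\lambda\|b\|_1, \tag{1}$$

and write $\mathcal M_\lambda=\{k:\hat\beta^\lambda_k\ne0\}$.

**Definition 1** (Meinshausen, 2007). For $\phi\in(0,1]$, the relaxed Lasso estimator $\hat\beta^{\lambda,\phi}$ minimises $n^{-1}\|\mathbf Y-\mathbf Xb\|_2^2+\phi\lambda\|b\|_1$ over the vectors $b$ that vanish outside $\mathcal M_\lambda$. Its limit for $\phi\to0$ is denoted by $\hat\beta^{\lambda,0}$.

If the selected columns are linearly independent, $\hat\beta^{\lambda,0}$ is the least-squares estimator on $\mathcal M_\lambda$, that is, the Lars–OLS hybrid of Efron et al. (2004).

## 3. Asymptotic results

The observations are $n$ independent copies of $(X,Y)$, where

$$Y=X^{\mathrm T}\beta+\varepsilon,\qquad X\sim\mathcal N(0,\Sigma),\qquad \varepsilon\sim\mathcal N(0,\sigma^2).$$

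The noise is independent of $X$ and $\sigma>0$ is fixed, while $p=p_n$ and $\Sigma$ may depend on $n$. The loss of a coefficient vector $b$ is

$$R(b)=E(Y-X^{\mathrm T}b)^2-\sigma^2=(\beta-b)^{\mathrm T}\Sigma(\beta-b).$$

Put $L(\lambda)=R(\hat\beta^\lambda)$ and $L(\lambda,\phi)=R(\hat\beta^{\lambda,\phi})$. As in Meinshausen (2007), the penalty ranges over

$$\Lambda=\{\lambda\ge0:\#\mathcal M_\lambda\le d\log n\},$$

where $d>0$ is an arbitrary constant.

### 3.1. Setting and assumptions

**Assumption 2.** The dimension satisfies $\log p_n=o(n)$.

**Assumption 3.** There is a constant $\kappa$ such that, for all $n$, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

**Assumption 4.** We have $\beta=(\beta_1,\dots,\beta_q,0,\dots,0)$, where $q\ge1$ and the non-zero numbers $\beta_1,\dots,\beta_q$ do not depend on $n$.

Write $\mathcal M_\star=\{1,\dots,q\}$ and $\beta_{\min}=\min_{k\le q}|\beta_k|$.

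These assumptions follow from those with the same numbers in Meinshausen (2007). Assumption 4 is unchanged, and the growth condition there is $\log p_n\sim cn^\xi$ with $c>0$ and $0<\xi<1$. Both $\Sigma$ and $\Sigma^{-1}$ are assumed there to be diagonally dominant at a value $\nu<1$, which for a matrix $D$ means that $\sum_{j\ne k}|D_{kj}|\le\nu D_{kk}$ for all $k$. The predictors are standardised to $\Sigma_{kk}=1$. By Gershgorin's theorem the eigenvalues of $\Sigma$ then lie in $[1-\nu,1+\nu]$, so Assumption 3 holds with $\kappa=1/(1-\nu)$.

The standardisation is made explicit only in the proofs of that paper (see its Lemmas 8 and 10). Variances bounded away from zero and infinity would serve equally well here, but some condition on scale is necessary. To see this, take $q=1$, $p>n$ and $\Sigma=\operatorname{diag}(1,v_n,\dots,v_n)$. The noise columns of $\mathbf X$ span $\mathbb R^n$. If $v_n$ grows fast enough, the first column is, with probability tending to one, a combination of them with coefficients of $\ell_1$-norm below one. It is then selected for no $\lambda>0$. At $\lambda=0$ the fit interpolates and needs at least $n$ variables, so the loss is at least $\beta_1^2$ throughout $\Lambda$.

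### 3.2. Slow rates without refitting

**Theorem 5.** *Let Assumption 4 hold, with $\Sigma=I$, $p_n\to\infty$ and $\log p_n=o(n/\log n)$. Then*

$$P\Big(\inf_{\lambda\in\Lambda}L(\lambda)\ge\frac{\sigma^2\log p_n}{16\,n}\Big)\to1 .$$

For $\log p_n\sim cn^\xi$, the bound eventually exceeds every constant multiple of $n^{-r}$ with $r>1-\xi$. This is Theorem 5 of Meinshausen (2007). The underlying conflict between suppressing noise and avoiding bias is described there, and in much greater generality by Bellec (2018). The proof in Section 5.3 expresses it in one inequality, without following the solution path.

### 3.3. Fast rates with refitting

The main result is the following.

**Theorem 6.** *Let Assumptions 2–4 hold, and let $\lambda$ be any constant with*

$$0<\lambda<\frac{\beta_{\min}^2}{\kappa\|\beta\|_1}. \tag{2}$$

*Then $P(\lambda\in\Lambda)\to1$ and $L(\lambda,0)=\mathrm O_{\mathrm p}(n^{-1})$. In particular,*

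$$\inf_{\lambda\in\Lambda,\ \phi\in[0,1]}L(\lambda,\phi)=\mathrm O_{\mathrm p}(n^{-1}).$$

By Section 3.1, this contains Theorem 6 of Meinshausen (2007). It is proved in Section 5.1.

### 3.4. The role of exact selection

The estimator in Theorem 6 need not select the true model. Following an example of Zhao and Yu (2006), let $q=2$ and $\beta_1,\beta_2>0$. Let the predictors be standardised and uncorrelated, except that $\Sigma_{13}=\Sigma_{23}=2/3$. The eigenvalues of $\Sigma$ are $1$ and $1\pm2\sqrt2/3$, so Theorem 6 applies. Yet $P(\mathcal M_\lambda=\mathcal M_\star)\to0$ for every constant $\lambda$ satisfying (2), as is verified in Section 5.4.

Under the original assumptions exact selection does hold, and the constant penalty makes this easy to see as well.

**Proposition 7.** *In the setting of Theorem 6, suppose that $\Sigma^{-1}$ is diagonally dominant at a fixed value $\nu<1$. Then $P(\mathcal M_\lambda=\mathcal M_\star)\to1$, and $nL(\lambda,0)$ converges in distribution to $\sigma^2\chi^2_q$.*

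The proof, also in Section 5.4, adapts the idea of Lemma 2.1 in van de Geer (2014). That lemma concerns fixed designs. It uses an auxiliary Lasso regression of each predictor on the others and presupposes a bound on the $\ell_1$-error. Here the rows of $\Sigma^{-1}$ replace the auxiliary regressions, and the constant penalty supplies the bound. Proposition 7 is not used for Theorem 6.

## 4. Conclusions

The fast rate of the relaxed Lasso follows from two facts.

- *Stable selection:* At a small constant penalty, the Lasso keeps all true variables and takes any others from a non-random set of bounded size.
- *Cheap refitting:* Least squares has loss of order $n^{-1}$ simultaneously on all such models.

The results concern the oracle choice of the penalty parameters. Their choice by cross-validation is the subject of a separate statement in Meinshausen (2007, Theorem 7), which is not reproved here.

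## 5. Proofs

Let $\boldsymbol\varepsilon=\mathbf Y-\mathbf X\beta$, $\Sigma_n=n^{-1}\mathbf X^{\mathrm T}\mathbf X$ and $z=n^{-1}\mathbf X^{\mathrm T}\boldsymbol\varepsilon$. Let $\Delta$ be the largest absolute value among the entries of $\Sigma_n-\Sigma$ and of $z$. Two textbook facts are proved in Section 5.2: $\Delta$ tends to zero in probability (Lemma 8), and least squares on a correct model of fixed size has loss of order $n^{-1}$ (Lemma 9).

For a Lasso solution $\hat\beta=\hat\beta^\lambda$, put

$$\hat g=n^{-1}\mathbf X^{\mathrm T}(\mathbf Y-\mathbf X\hat\beta)=z+\Sigma_n(\beta-\hat\beta). \tag{3}$$

Taking one-sided derivatives of (1) in each coordinate gives the optimality conditions

$$\|\hat g\|_\infty\le\lambda/2,\qquad \hat g_k=(\lambda/2)\operatorname{sign}(\hat\beta_k)\quad\text{if }\hat\beta_k\ne0. \tag{4}$$

### 5.1. Proof of Theorem 6

*Step 1: A non-random set of candidates.* Let $\bar\beta$ minimise $R(b)+\lambda\|b\|_1$, and put $\bar g=\Sigma(\beta-\bar\beta)$. The pair $(\bar\beta,\bar g)$ also satisfies (4), for the same reason. Comparison with $b=\beta$ gives $R(\bar\beta)+\lambda\|\bar\beta\|_1\le\lambda\|\beta\|_1$. By Assumption 3, both $\|\beta-\bar\beta\|_2^2$ and $\|\bar g\|_2^2$ are at most $\kappa R(\bar\beta)$. Hence

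$$\|\bar\beta\|_1\le\|\beta\|_1,\qquad \|\beta-\bar\beta\|_2\le\rho,\qquad \|\bar g\|_2\le\rho, \tag{5}$$

where the constant $\rho=(\kappa\lambda\|\beta\|_1)^{1/2}$ is smaller than $\beta_{\min}$ by (2). The non-random set

$$\mathcal A=\{k:|\bar g_k|\ge\lambda/4\}$$

therefore has at most $N=16\rho^2/\lambda^2$ elements. The set may depend on $n$, but $N$ does not.

*Step 2: The Lasso selects only candidates.* Comparison with $b=0$ in (1) gives $\lambda\|\hat\beta\|_1\le n^{-1}\|\mathbf Y\|_2^2$. The right-hand side has mean at most $\kappa\|\beta\|_2^2+\sigma^2$. As $\lambda$ is constant, $\|\hat\beta\|_1=\mathrm O_{\mathrm p}(1)$. By (3) and Lemma 8,

$$\hat g=\Sigma(\beta-\hat\beta)+e,\qquad\text{where }\ \|e\|_\infty\le\Delta\,(1+\|\beta-\hat\beta\|_1)=o_{\mathrm p}(1). \tag{6}$$

Let $h=\hat\beta-\bar\beta$, so that $\hat g-\bar g=e-\Sigma h$. Conditions (4) give $\hat\beta^{\mathrm T}\hat g=(\lambda/2)\|\hat\beta\|_1\ge\hat\beta^{\mathrm T}\bar g$, and likewise $\bar\beta^{\mathrm T}\bar g\ge\bar\beta^{\mathrm T}\hat g$. Adding these yields $h^{\mathrm T}(\hat g-\bar g)\ge0$, so that

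$$h^{\mathrm T}\Sigma h\le h^{\mathrm T}e\le\|h\|_1\|e\|_\infty=o_{\mathrm p}(1).$$

By Assumption 3, $\|h\|_2=o_{\mathrm p}(1)$, and $\|\hat g-\bar g\|_\infty\le\|e\|_\infty+\kappa\|h\|_2=o_{\mathrm p}(1)$. Together with (5), this shows that, with probability tending to one,

$$\|\hat\beta-\beta\|_2<\beta_{\min}\qquad\text{and}\qquad\|\hat g-\bar g\|_\infty\le\lambda/4. \tag{7}$$

By the first inequality, every true variable is selected. By the second, every selected variable belongs to $\mathcal A$, since it has $|\hat g_k|=\lambda/2$. Thus

$$P(\mathcal M_\star\subseteq\mathcal M_\lambda\subseteq\mathcal A)\to1. \tag{8}$$

*Step 3: Refitting.* There are at most $2^N$ models $\mathcal M$ with $\mathcal M_\star\subseteq\mathcal M\subseteq\mathcal A$. They are non-random and have at most $N$ variables each. By Lemma 9 and a union bound, the largest of their least-squares losses is $\mathrm O_{\mathrm p}(n^{-1})$. On the event in (8), $L(\lambda,0)$ is one of these losses, and $\lambda\in\Lambda$ as soon as $d\log n\ge N$. □

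### 5.2. Two standard lemmas

#### 5.2.1. Empirical covariances

**Lemma 8.** *Under Assumptions 2 and 3, $\Delta=\mathrm O_{\mathrm p}\big(\sqrt{n^{-1}\log(p+1)}\big)=o_{\mathrm p}(1)$.*

**Proof.** We use the Chernoff bound $P(|\chi_n^2/n-1|>x)\le2\exp(-nx^2/8)$ for $0<x<1$ (Wainwright, 2019, Example 2.11). If $U$ and $V$ are coordinates of $(X,\varepsilon)$, then

$$UV=\Big(\frac{U+V}2\Big)^2-\Big(\frac{U-V}2\Big)^2,$$

and $(U\pm V)/2$ are centred Gaussian with variance at most $v=\max\{\kappa,\sigma^2\}$. Applying the bound to both squares, for all pairs $(U,V)$, gives

$$P(\Delta>2vx)\le4(p+1)^2\exp(-nx^2/8).$$

Take $x=C\sqrt{n^{-1}\log(p+1)}$, which is eventually below one. The bound becomes $4(p+1)^{2-C^2/8}$, which is arbitrarily small for large $C$. □

#### 5.2.2. Least squares

**Lemma 9.** *Let $\mathcal M\supseteq\mathcal M_\star$ be a non-random set of $s\le n$ variables, and let $b$ be the least-squares estimator on $\mathcal M$. The law of $nR(b)$ depends only on $n$, $s$ and $\sigma$. For fixed $s$, it converges to that of $\sigma^2\chi_s^2$.*

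**Proof.** Write the columns of $\mathbf X$ in $\mathcal M$ as $Z\,\Sigma(\mathcal M)^{1/2}$, where $\Sigma(\mathcal M)$ is the corresponding block of $\Sigma$. The $n\times s$ matrix $Z$ has independent standard normal entries, is independent of $\boldsymbol\varepsilon$, and has rank $s$ almost surely. As $\mathcal M\supseteq\mathcal M_\star$,

$$nR(b)=\big\|(n^{-1}Z^{\mathrm T}Z)^{-1}\,n^{-1/2}Z^{\mathrm T}\boldsymbol\varepsilon\big\|_2^2 .$$

Here $n^{-1}Z^{\mathrm T}Z\to I$ by the law of large numbers, and $n^{-1/2}Z^{\mathrm T}\boldsymbol\varepsilon\to\mathcal N(0,\sigma^2I)$ by the central limit theorem. □

### 5.3. Proof of Theorem 5

By Lemma 8, the event $\Delta\sqrt{q+d\log n}\le1$ has probability tending to one. Work on this event and take any $\lambda\in\Lambda$. The vector $u=\beta-\hat\beta^\lambda$ has at most $q+d\log n$ non-zero entries, and $L(\lambda)=\|u\|_2^2$. By (3),

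$$\|\hat g-z\|_\infty=\|\Sigma_nu\|_\infty\le\|u\|_\infty+\Delta\|u\|_1\le2\sqrt{L(\lambda)}.$$

If $\hat\beta_1^\lambda=0$, then $L(\lambda)\ge\beta_1^2$, which exceeds the claimed bound for large $n$. Otherwise $|\hat g_1|=\|\hat g\|_\infty$ by (4), and therefore

$$\|z\|_\infty-|z_1|\le2\|\hat g-z\|_\infty\le4\sqrt{L(\lambda)}. \tag{9}$$

The left-hand side does not involve $\lambda$. Conditioning on $\boldsymbol\varepsilon$ shows that $z=n^{-1}\|\boldsymbol\varepsilon\|_2\,\zeta$ with $\zeta\sim\mathcal N(0,I)$. For $x=\sqrt{1.5\log p}$,

$$P(|\zeta_1|>x)\ge(2\pi)^{-1/2}\exp\{-(x+1)^2/2\}=p^{-3/4-o(1)},$$

so that $P(\|\zeta\|_\infty\le x)\le\exp(-p^{1/4-o(1)})\to0$. Moreover, $\zeta_1=\mathrm O_{\mathrm p}(1)$ and $n^{-1/2}\|\boldsymbol\varepsilon\|_2\to\sigma$ in probability. With probability tending to one, the left-hand side of (9) is thus at least $\sigma\sqrt{n^{-1}\log p}$. □

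### 5.4. Proof of Proposition 7 and of the example

Let $\Theta=\Sigma^{-1}$. By (6), $\beta-\hat\beta=\Theta(\hat g-e)$. Divide row $k$ by $\Theta_{kk}$ and use diagonal dominance and (4). With probability tending to one, this gives for all $k$

$$\Big|\frac{\beta_k-\hat\beta_k}{\Theta_{kk}}-\hat g_k\Big|\le\frac{\nu\lambda}2+2\|e\|_\infty<\frac\lambda2 .$$

If $\hat\beta_k\ne0$, then by (4) the difference $\beta_k-\hat\beta_k$ has the sign of $\hat\beta_k$, so $\beta_k\ne0$. If $\hat\beta_k=0$, then $|\beta_k|<\lambda\Theta_{kk}\le\lambda\kappa<\beta_{\min}$ by (2), so $\beta_k=0$. Hence $\mathcal M_\lambda=\mathcal M_\star$, and Lemma 9 gives the limit law. □

In the example of Section 3.4, suppose that (7) holds and $\mathcal M_\lambda=\{1,2\}$. Then $\hat\beta_1,\hat\beta_2>0$, so $\hat g_1=\hat g_2=\lambda/2$. By (6),

$$\hat g_3=\tfrac23(\hat g_1-e_1+\hat g_2-e_2)+e_3\ge\tfrac23\lambda-\tfrac73\|e\|_\infty .$$

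Since $\hat g_3\le\lambda/2$, this forces $\|e\|_\infty\ge\lambda/14$, an event whose probability tends to zero. □

## References

Bach, F., 2009. Model-consistent sparse estimation through the bootstrap. arXiv:0901.3202.

Bellec, P.C., 2018. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Belloni, A., Chernozhukov, V., 2013. Least squares after model selection in high-dimensional sparse models. Bernoulli 19, 521–547.

Efron, B., Hastie, T., Johnstone, I., Tibshirani, R., 2004. Least angle regression. Ann. Statist. 32, 407–451.

Greenshtein, E., Ritov, Y., 2004. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. Bernoulli 10, 971–988.

Javanmard, A., Montanari, A., 2013. Model selection for high-dimensional regression under the generalized irrepresentability condition. Adv. Neural Inf. Process. Syst. 26, 3012–3020.

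Knight, K., Fu, W., 2000. Asymptotics for lasso-type estimators. Ann. Statist. 28, 1356–1378.

Meinshausen, N., 2007. Relaxed Lasso. Comput. Statist. Data Anal. 52, 374–393.

Meinshausen, N., Bühlmann, P., 2006. High-dimensional graphs and variable selection with the Lasso. Ann. Statist. 34, 1436–1462.

Tibshirani, R., 1996. Regression shrinkage and selection via the lasso. J. Roy. Statist. Soc. Ser. B 58, 267–288.

van de Geer, S., 2014. Worst possible sub-directions in high-dimensional models. arXiv:1403.7023.

van de Geer, S., 2018. On tight bounds for the Lasso. J. Mach. Learn. Res. 19, 1–48.

Wainwright, M.J., 2009. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inform. Theory 55, 2183–2202.

Wainwright, M.J., 2019. High-Dimensional Statistics: A Non-Asymptotic Viewpoint. Cambridge University Press, Cambridge.

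Zhao, P., Yu, B., 2006. On model selection consistency of Lasso. J. Mach. Learn. Res. 7, 2541–2563.
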